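\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{When does the best-fitting sparse joint shift\\ recover the target distribution?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under sparse joint shift (SJS), the shifted features are usually unknown and have to be selected by goodness of fit to unlabelled target data. We consider $d$ continuous features and $\ell$ classes. We compare the SJS models defined by partitions of the feature space into boxes, such as binnings and decision trees, and charge each model for its number of parameters. For $\ell\le d+1$, the selected model converges to the target distribution for all smooth source--target pairs in general position if and only if at least $\ell/2$ features are unshifted. For arbitrary $\ell$, the exact threshold is the value of a lattice point problem. Beyond the threshold, wrong models can fit better than the correct one by a power of the number of parameters, although the true shift and every candidate model are identifiable. We describe the wrong limits, prove that the same threshold governs penalised maximum likelihood, and show that leaving one feature uncut restores consistency.
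\end{abstract}

\section{Introduction}

Chen et al.~\cite{CZZ} proposed \emph{sparse joint shift (SJS)} as a model in which the label and some features may change their joint distribution, while the conditional distribution of the other features stays fixed. Tasche~\cite{Tasche} replaced the set of shifted features by an arbitrary information set $\mathcal F$. He showed that the resulting models are nested and gave a rank condition for their identifiability. In Section~5.2 of~\cite{Tasche} he doubted that a better fit to the target features indicates a more appropriate $\mathcal F$, noting that unrestricted covariate shift always fits exactly.

That competitor has infinitely many parameters, so it leaves the following question open. Suppose that the true shift is an identifiable SJS, that every candidate $\mathcal F$ is finite and satisfies the rank condition, and that the candidates are compared at equal numbers of parameters. Does the best-fitting candidate approach the target distribution?

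The answer depends on the number $\ell$ of classes. Here is the informal reason. Let $m$ out of $d$ features be shifted, and let $\mathcal F$ be generated by boxes. To match the target feature density with accuracy $\delta$, a correct fit needs boxes of width $\delta$ in the $m$ shifted directions, hence about $\delta^{-m}$ boxes. A wrong fit can instead spend its $\ell$ class weights per box on matching the value of the density and $\ell-1$ partial derivatives. Width $\sqrt\delta$ is then enough in these $\ell-1$ directions, so about $\delta^{-(d-(\ell-1)/2)}$ boxes suffice. If $d-m<(\ell-1)/2$, the wrong fit is the more parsimonious one.

This paper makes the following contributions:
\begin{itemize}
\item We define a critical number $\lambda(d,\ell)$ of shifted features, equal to $d-(\ell-1)/2$ for $\ell\le d+1$. We determine the order of the best achievable fit in terms of it (Proposition~\ref{pr:order}).
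\item We prove that selection by goodness of fit is consistent for all pairs in general position if and only if $m<\lambda(d,\ell)$ (Theorem~\ref{th:main}). In that case the shapes of the selected boxes also reveal the shifted features.
\item Beyond the threshold, for $\ell\le d+1$, we identify the wrong limits. In Example~\ref{ex:gauss} the posterior probabilities do not shift at all, yet the estimates of the class priors have an explicit non-zero asymptotic bias.
\item We transfer the threshold to penalised maximum likelihood on a target sample (Corollary~\ref{co:iff}).
\item We show that the leave-one-out restriction suggested in Remark~4.4 of~\cite{Tasche} restores consistency for all $m\le d-1$ (Theorem~\ref{th:loo}).
\end{itemize}

Section~\ref{se:related} reviews related work, and Section~\ref{se:setting} introduces the models and the notion of general position. The threshold is established in Section~\ref{se:analyses} and applied to selection rules in Section~\ref{se:how}. Appendix~\ref{se:notation} collects notation and standard facts. The longer proofs are in Appendix~\ref{se:proofs}.

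\section{Related work}\label{se:related}

The closest work concerns the estimation of SJS and similar shifts:
\begin{itemize}
\item Theorem~3 of Chen et al.~\cite{CZZ} is the only guarantee for the selection of shifted features under SJS that we know of. It assumes discrete features, known $m$, and linear independence conditional on up to $2m$ features. Chen et al.\ suggest discretising continuous features but do not analyse this step. Here the features are continuous, and both the shifted set and the discretisation are selected without knowledge of $m$.
\item Tasche~\cite{Tasche} provides the models that we compare, their description by densities (Theorem~4.1), the rank condition (Theorem~4.7) and the form of the Kullback--Leibler criterion (Section~5.2).
\item Teisseyre and Mielniczuk~\cite{TM} fit a parametric SJS model with given shifted features.
\item Ilan Ber and Haramaty~\cite{IH} correct for prior probability shift separately on small regions of the feature space. With a single region, our criterion reduces to the maximum likelihood method of Saerens et al.~\cite{SLD}; see also Garg et al.~\cite{Garg}.
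\item Choi~\cite{Choi} discusses weak identification for exponential tilt models, where very different joint shifts can produce similar feature distributions.
\end{itemize}

We borrow techniques from three other areas. Optimising the shape of a cell by Taylor expansion is standard in anisotropic approximation (Babenko et al.~\cite{BLM}, Cohen and Mirebeau~\cite{CM}). That literature studies the approximation error of piecewise polynomials, whereas our concern is whether the coefficients of a good approximation are the true ones. By a formula of Howald~\cite{Howald}, $\lambda(d,\ell)$ is the smallest log canonical threshold of a monomial ideal of colength $\ell$ in $d$ variables. We do not need this interpretation, but the lower bound in Lemma~\ref{le:lambda}~(ii) and its proof are due to de Fernex et al.~\cite{dFEM}. Finally, the passage to samples follows the likelihood ratio arguments of Barron and Cover~\cite{BC} and Wong and Shen~\cite{WS}.

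\section{Setting}\label{se:setting}

As in~\cite{Tasche}, the source distribution $P$ is known, and only the features are observed under the target distribution $Q$.

\begin{assumption}\label{as:setting}
The feature vector $X$ takes values in $D=[0,1]^d$, and the classes are $A_1,\dots,A_\ell$ with $\ell\ge2$. There are strictly positive functions $p_i,w_i\in C^{\ell+1}(D)$ such that
\[
P[X\in dx,\,A_i]=p_i(x)\,dx,\qquad Q[X\in dx,\,A_i]=w_i(x)\,p_i(x)\,dx,\qquad i=1,\dots,\ell.
\]
The weights $w_i$ depend only on the coordinates in a set $I\subset\{1,\dots,d\}$ with $m$ elements.
\end{assumption}

Assumption~\ref{as:setting} is in force throughout. By Theorem~4.1 of~\cite{Tasche}, a distribution that is absolutely continuous with respect to $P$ is related to $P$ through $\mathcal F$-SJS if and only if its weights can be chosen $\mathcal F$-measurable. So $Q$ is related to $P$ through $\sigma(X_j,\,j\in I)$-SJS. The case $m=0$ is prior probability shift, and for $m=d$ there is no sparsity. We write $p=(p_1,\dots,p_\ell)$ and $w=(w_1,\dots,w_\ell)$. The target feature density is $q=\ip wp$.

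A \emph{partition} $\Pi$ divides $D$ into finitely many axis-parallel boxes of positive volume, called \emph{cells}. It is a \emph{grid} if it arises from cutting each axis into intervals of equal length. The number of intervals may differ between the axes and may be one. Choosing a grid therefore means choosing both the shifted features and their binning.

\begin{definition}[Fit]\label{de:fit}
A \emph{fit} $\varphi=(\Pi,v)$ consists of a partition $\Pi$ and a function $v:D\to[0,\infty)^\ell$, constant on each cell, such that $g=\ip vp$ has integral $1$. We denote by $Q_\varphi$ the distribution of features and labels with weights $v$.
\end{definition}

Thus the $Q_\varphi$ with a given partition form the $\mathcal F$-SJS model for $\mathcal F=\sigma(\{X\in C\},\,C\in\Pi)$. This model has $\ell\,\#\Pi-1$ parameters. The error that matters is the total variation distance of the joint distributions,
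\begin{equation}\label{eq:tv}
\Vert Q_\varphi-Q\Vert=\frac12\sum_{i=1}^\ell\int_D|v_i-w_i|\,p_i\,dx.
\end{equation}
Only the discrepancy between $g$ and $q$ is observable. We measure it by
\[
H^2(q,g)=\int(\sqrt q-\sqrt g)^2\ \le\ D_{KL}(q\Vert g)=\int q\log\frac qg\ \le\ \chi^2(q,g)=\int\frac{(q-g)^2}{g}.
\]
The next definition lets us treat several selection rules at once. The number $\eps>0$ is the price of a cell.

\begin{definition}[Well-fitting sequence]\label{de:well}
Let
\[
G_\eps(\varphi)=H^2(q,g)+\eps\,\#\Pi,\qquad
B(\eps)=\inf\bigl\{\chi^2(q,g)+\eps\,\#\Pi:\ (\Pi,v)\text{ a fit},\ \Pi\text{ a grid}\bigr\}.
\]
Given prices $\eps_n\to0$ and a constant $M\ge2$, a sequence of fits $\varphi_n$ is \emph{$M$-optimal} if $G_{\eps_n}(\varphi_n)\le M\,B(\eps_n)$ for all large $n$. It is \emph{well-fitting} if it is $M$-optimal for some $M$.
\end{definition}

For instance, minimisers of $D_{KL}(q\Vert g)+\eps_n\#\Pi$ over all grids, all decision trees or all partitions are well-fitting. Section~\ref{se:how} shows that penalised maximum likelihood estimates are well-fitting, too.

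It remains to define general position. A finite set $\Gamma\subset\mathbb N_0^d$ of multi-indices is a \emph{lower set} if $\mu\le\nu\in\Gamma$ (componentwise) implies $\mu\in\Gamma$. We write $e_j$ for the $j$th unit vector.

\begin{definition}[Regularity]\label{de:regular}
A point $x\in D$ is \emph{regular} if the following conditions hold:
\begin{itemize}
\item[(R1)] For each lower set $\Gamma$ with $\ell$ elements, the matrix with rows $\partial^\nu p(x)$, $\nu\in\Gamma$, is invertible.
\item[(R2)] For each lower set $\Gamma$ with $\ell+1$ elements that contains $e_j$ for some $j\in I$, the matrix with rows $(\partial^\nu p(x),\partial^\nu q(x))$, $\nu\in\Gamma$, is invertible.
\item[(R3)] $\ip{\partial_jw(x)}{p(x)}\ne0$ for all $j\in I$.
\end{itemize}
The pair $(P,Q)$ is \emph{regular} if almost every point of $D$ is regular.
\end{definition}

Regularity is the typical case for analytic densities. It also rules out lack of identifiability as an explanation for the failures found below.

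\begin{proposition}\label{pr:regular}\leavevmode
\begin{itemize}
\item[(i)] A given point $x_0$ is regular unless the Taylor coefficients of $(p,w)$ at $x_0$ up to order $\ell$ lie in the zero set of a certain non-zero polynomial. If $p$ and $w$ are real analytic, one regular point suffices for $(P,Q)$ to be regular.
\item[(ii)] If $(P,Q)$ is regular, the information set $\mathcal F$ of every partition satisfies the rank condition of~\cite{Tasche}. That is, with $\eta_i=P[A_i\,|\,X]$ and $P_k=P[\,\cdot\,|\,A_k]$, the matrix $(E_{P_k}[\eta_i\,|\,\mathcal F])_{i,k}$ is almost surely invertible.
\item[(iii)] If $(P,Q)$ is regular and $m\le d-1$, then $Q$ is the only distribution $Q'\ll P$ with feature density $q$ that is related to $P$ through SJS for a proper subset of the features.
\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{se:proofs}.

\section{Analyses of the best fit}\label{se:analyses}

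\subsection{The critical number of shifted features}

On a box with sides $\delta^{\alpha_1},\dots,\delta^{\alpha_d}$, the Taylor term with index $\nu$ has size $\delta^{\ip\alpha\nu}$. Accuracy $\delta$ calls for cancelling the terms with $\ip\alpha\nu<1$, and $\ell$ weights are available to do so. This motivates the following definition.

\begin{definition}\label{de:lambda}
For $\alpha\in(0,\infty)^d$ let $\Gamma(\alpha)=\{\nu\in\mathbb N_0^d:\ip\alpha\nu<1\}$. We call $\alpha$ \emph{admissible} if $\#\Gamma(\alpha)\le\ell$, and define
\begin{equation}\label{eq:lambda}
\lambda=\lambda(d,\ell)=\min\{\alpha_1+\dots+\alpha_d:\ \alpha\text{ admissible}\}.
\end{equation}
For side lengths $s\in(0,1]^d$, let $\tau(s)$ be the maximum of $\min_{\nu\in\Gamma}s^\nu$ over all lower sets $\Gamma$ with $\ell+1$ elements.
\end{definition}

The minimum in \eqref{eq:lambda} is attained because the admissible vectors form a non-empty closed subset of $[1/\ell,\infty)^d$.

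\begin{lemma}\label{le:lambda}\leavevmode
\begin{itemize}
\item[(i)] $\lambda\ge d-(\ell-1)/2$, with equality if $\ell\le d+1$. For all $\ell\ge2$ we have $0<\lambda\le d-1/2$.
\item[(ii)] $\lambda\ge d\,(d!\,\ell)^{-1/d}$. If $k$ is a positive integer with $\binom{d+k-1}{d}\le\ell$, then $\lambda\le d/k$.
\item[(iii)] $\tau(s)\ge\max_js_j^\ell$ and $\tau(s)^\lambda\ge s_1\cdots s_d$. If $\tau(s)<1$, the vector with components $\alpha_j=\log s_j/\log\tau(s)$ is admissible.
\end{itemize}
\end{lemma}

\begin{proof}
(i) Let $\alpha$ be admissible, and let $k_j$ be the number of positive integers $k$ with $k\alpha_j<1$. Then $\sum_jk_j\le\ell-1$ and $\alpha_j\ge1/(k_j+1)$. Write
\begin{equation}\label{eq:gap}
\sum_j\alpha_j-\Bigl(d-\frac{\ell-1}2\Bigr)=\sum_j\Bigl(\alpha_j-1+\frac{k_j}2\Bigr)+\frac12\Bigl(\ell-1-\sum_jk_j\Bigr).
\end{equation}
All terms on the right are non-negative, since $\alpha_j-1+k_j/2\ge k_j(k_j-1)/(2k_j+2)$. For $\ell\le d+1$, equality is attained with $\ell-1$ components equal to $1/2$ and the others equal to $1$. The last claim follows because $\lambda$ is non-increasing in $\ell$.

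(ii) The unit cubes $\nu+[0,1)^d$, $\nu\in\Gamma(\alpha)$, cover the simplex $\{y\ge0:\ip\alpha y<1\}$. Hence $\ell\ge1/(d!\prod_j\alpha_j)$, and the inequality of arithmetic and geometric means gives the lower bound. For the upper bound take all $\alpha_j=1/k$.

(iii) The first inequality comes from $\Gamma=\{0,e_j,\dots,\ell e_j\}$. The second is trivial if $\tau=\tau(s)=1$. If $\tau<1$, then all $s_j<1$, and $\Gamma(\alpha)=\{\nu:s^\nu>\tau\}$ is a lower set. By the definition of $\tau$ it contains no lower set with $\ell+1$ elements. So $\alpha$ is admissible and $s_1\cdots s_d=\tau^{\sum_j\alpha_j}\le\tau^\lambda$.
\end{proof}

\subsection{How many cells does an accurate fit need?}

The rank condition says that the feature density on a cell determines the weights on that cell. The following lemma is a quantitative counterpart which is uniform over all sizes and shapes of cells. For a box $C\subset D$ and $v\in\mathbb R^\ell$, define the residual and its root mean square on $C$ by
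\[
f=q-\ip vp,\qquad r(C,v)=\Bigl(\frac1{\vol C}\int_Cf^2\Bigr)^{1/2}.
\]

\begin{lemma}\label{le:key}
There is a measurable function $a$ on the set of regular points, with values in $(0,1]$, such that the following holds. For every regular point $x$, every box $C\ni x$ with side lengths $s$, and every $v\in\mathbb R^\ell$:
\begin{itemize}
\item[(i)] $r(C,v)\ge a(x)\,|\partial^\nu f(x)|\,s^\nu$ for all $|\nu|\le\ell$.
\item[(ii)] $r(C,v)\ge a(x)\,|v-w(x)|\,\tau(s)$.
\item[(iii)] If $|v-w(x)|\le a(x)$, then $r(C,v)\ge a(x)\,s_j$ for all $j\in I$.
\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{se:proofs}. Up to constants, the lemma says that a cell with residual $r$ has volume at most $r^m$ if its weights are nearly right, and at most $r^\lambda$ if they are wrong.

To see when the second bound is attained, let $\Gamma$ be a lower set with $\ell$ elements. Wherever the matrix in (R1) is invertible, define the \emph{local solution} $v^\Gamma(x)\in\mathbb R^\ell$ by
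\begin{equation}\label{eq:local}
\ip{v^\Gamma(x)}{\partial^\nu p(x)}=\partial^\nu q(x),\qquad\nu\in\Gamma.
\end{equation}
Local solutions can serve as weights only if they are non-negative.

\begin{definition}[Moderate shift]\label{de:moderate}
The pair $(P,Q)$ is \emph{moderate} if there are a minimiser $\alpha$ in \eqref{eq:lambda} and a lower set $\Gamma\supset\Gamma(\alpha)$ with $\ell$ elements such that, for all $x\in D$, the matrix in (R1) is invertible and $v^\Gamma(x)$ has positive components.
\end{definition}

Invertibility is a condition on the source alone. Given this condition, every shift whose weights are sufficiently $C^{\ell-1}$-close to a fixed positive vector is moderate. In particular, if $(P,Q)$ is regular, then $(P,(1-t)P+tQ)$ is regular and moderate for all small $t>0$.

\begin{proposition}[Order of the best fit]\label{pr:order}
Let $(P,Q)$ be regular and put $\rho=\min(m,\lambda)$. If $m>\lambda$, suppose also that $(P,Q)$ is moderate. Then there are constants $c,c'>0$ such that for all small $\eps$
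\[
c\,\eps^{2/(2+\rho)}\ \le\ \inf_\varphi G_\eps(\varphi)\ \le\ B(\eps)\ \le\ c'\eps^{2/(2+\rho)}.
\]
For every regular pair with $m\le d-1$, the same bounds hold with $m$ in place of $\rho$ if both infima are restricted to partitions in which each cell has a side of length $1$.
\end{proposition}

The proof is in Appendix~\ref{se:proofs}.

\begin{remark}\label{rm:K}
Let $m\ge1$ in Proposition~\ref{pr:order}. Then the smallest divergence $D_{KL}(q\Vert g)$ achievable with at most $K$ cells is of order $K^{-2/\rho}$. The upper bound is given by the grids constructed in the proof. The lower bound follows by taking $\eps=t\,K^{-(2+\rho)/\rho}$ with $t$ small. Hence the best fits with at most $K$ cells are well-fitting for the prices $K^{-(2+\rho)/\rho}$.

In the same way, for $m\le d-1$, partitions that cut only the truly shifted features achieve the order $K^{-2/m}$ and no better. If $m>\lambda$, they lose by a power of $K$.
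\end{remark}

\subsection{The threshold}

For a sequence of fits $\varphi_n=(\Pi_n,v_n)$, let $s_{n,j}(x)$ be the $j$th side length of the cell that contains $x$. The symbols $O_p$ and $\asymp_p$ denote orders in Lebesgue measure on $D$; see Appendix~\ref{se:notation}. For a set $J$ of $\ell-1$ features, $v^J$ denotes the local solution for $\Gamma=\{0\}\cup\{e_j:j\in J\}$.

\begin{theorem}[Threshold for selection by goodness of fit]\label{th:main}
Let $\eps_n\to0$, $\rho=\min(m,\lambda)$ and $\delta_n=\eps_n^{1/(2+\rho)}$.
\begin{itemize}
\item[(i)] Let $m<\lambda$ and let $(P,Q)$ be regular. Then every well-fitting sequence satisfies $\Vert Q_{\varphi_n}-Q\Vert\to0$. Moreover,
\begin{equation}\label{eq:oracle}
|v_n-w|=O_p(\delta_n),\qquad s_{n,j}\asymp_p\delta_n\ \text{ for }j\in I,\qquad s_{n,j}\asymp_p1\ \text{ for }j\notin I.
\end{equation}
\item[(ii)] Let $m>\lambda$ and let $(P,Q)$ be regular and moderate. Then every well-fitting sequence satisfies
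\[
\vol\{x:|v_n(x)-w(x)|\le a(x)\}\to0\qquad\text{and}\qquad\liminf_n\Vert Q_{\varphi_n}-Q\Vert>0.
\]
If in addition $\ell\le d+1$, then $\min_{\#J=\ell-1}|v_n-v^J|=O_p(\delta_n^{1/2})$.
\item[(iii)] Let $m=\lambda$. For every $M$ there is a regular pair such that every $M$-optimal sequence satisfies $\liminf_n\Vert Q_{\varphi_n}-Q\Vert>0$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{se:proofs}. For $\ell\le d+1$, the condition $m<\lambda$ reads
\[
d-m\ \ge\ \ell/2.
\]
One unshifted feature is thus enough for two classes, but ten classes require five. For larger $\ell$ even very sparse shifts are affected. With $d=3$ and $\ell=10$, Lemma~\ref{le:lambda}~(ii) gives $\lambda\le1$, so a single shifted feature is already too many.

The wrong limits in (ii) have a simple meaning. The posterior probabilities $\pi_i=v^J_ip_i/q$ that belong to $v^J$ solve
\begin{equation}\label{eq:score}
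\sum_{i=1}^\ell\pi_i=1,\qquad\sum_{i=1}^\ell\pi_i\,\partial_j\log p_i=\partial_j\log q,\quad j\in J.
\end{equation}
The true target posterior probabilities satisfy the $j$th equation if $j\notin I$. By (R3) they violate it almost everywhere if $j\in I$. So the best fit behaves locally as if $\ell-1$ features were unshifted, although fewer than half as many are.

The following example shows that regular moderate pairs exist for all $d$, $\ell$ and $m$.

\begin{example}[Gaussian classes]\label{ex:gauss}
Let $p_i(x)$ be proportional to $\exp(-|x-\theta_i|^2/2)$ on $D$. Let $w_i(x)=e^{\ip\beta x}/Z$ for all $i$, where $Z$ normalises $Q$ and $\beta_j\neq0$ exactly for $j\in I$. This is a sparse covariate shift, so the posterior probabilities are the same under $P$ and $Q$. Choose the means such that $(\theta_i^\nu)_{\nu\in\Gamma,\,i\le\ell}$ is invertible for all lower sets $\Gamma$ with $\ell$ elements. Almost all choices will do, since distinct monomials are linearly independent. We claim that $(P,Q)$ is regular and moderate for almost all small $\beta\in\mathbb R^I$.

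By the Leibniz rule, dividing $p$ and $q$ by $e^{-|x|^2/2}$ multiplies the matrices in (R1) and (R2) by invertible triangular matrices, and it does not change $v^\Gamma$. So we may take $p_i=\gamma_ie^{\ip{\theta_i}x}$ with $\gamma_i>0$. Then (R1) and (R3) hold everywhere. Furthermore $v^\Gamma\to(1,\dots,1)$ uniformly as $\beta\to0$, so the pair is moderate for small $\beta$.

Let $\Gamma$ and $j$ be as in (R2). Let $L\neq0$ be a polynomial with exponents in $\Gamma$ that vanishes at all $\theta_i$. Its coefficient vector annihilates the first $\ell$ columns of the matrix in (R2), and these columns are independent. Hence the matrix is invertible if and only if
\[
\sum_i\gamma_i\,L(\theta_i+\beta)\,e^{\ip{\theta_i+\beta}x}\ne0.
\]
This holds for almost all $x$ unless $L(\theta_i+\beta)=0$ for all $i$. Pick a maximal element $\nu^*\ge e_j$ of $\Gamma$. By the choice of the means, no non-zero polynomial with exponents in $\Gamma\setminus\{\nu^*\}$ vanishes at all $\theta_i$. So $\nu^*$ occurs in $L$, and $\partial_jL\neq0$. The exponents of $\partial_jL$ lie in $\Gamma\setminus\{\nu^*\}$, whence $\partial_jL(\theta_i)\ne0$ for some $i$. Therefore $\beta\mapsto L(\theta_i+\beta)$ is a non-zero polynomial on $\mathbb R^I$, which proves the claim.

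Now let $\ell=d+1$ and $m>d/2$, for instance four classes and three features of which two are shifted. There is only one set $J$, and \eqref{eq:score} is solved by $\pi_i=\eta_i+\zeta_i$, where the constants $\zeta_i$ are determined by $\sum_i\zeta_i=0$ and $\sum_i\zeta_i\theta_i=\beta$. By Theorem~\ref{th:main}~(ii) and Scheff\'e's lemma, every well-fitting sequence satisfies
\[
Q_{\varphi_n}[A_i]\ \longrightarrow\ Q[A_i]+\zeta_i,\qquad i=1,\dots,\ell.
\]
The bias $\zeta$ is non-zero and linear in $\beta$, so it is of the same order as the shift itself.
\end{example}

\section{How to select the shifted information?}\label{se:how}

\subsection{Penalised Kullback--Leibler divergence and likelihood}

Fix a family $\mathfrak P$ of partitions. We consider two rules for selecting a fit with $\Pi\in\mathfrak P$.
\begin{itemize}
\item[(KL)] The density $q$ is known, and prices $\eps_n\to0$ are given. Choose $\varphi_n$ to minimise $D_{KL}(q\Vert g)+\eps_n\#\Pi$ up to an error of $\eps_n$.
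\item[(ML)] An i.i.d.\ sample $X^{(1)},\dots,X^{(n)}$ from $q$ is observed. Put $\eps_n=(\log n)/n$ and fix $\kappa\ge16d+10\ell+7$. Among the fits with all weights at most $n$, choose $\varphi_n$ to maximise
\[
\frac1n\sum_{t=1}^n\log g(X^{(t)})-\kappa\,\eps_n\#\Pi
\]
up to an error of $\eps_n$.
\end{itemize}
For a fixed partition, these are the population and sample versions of the objective SEES-c of~\cite{CZZ}, in the form given in Section~5.2 of~\cite{Tasche}. Our penalty counts parameters, whereas that of~\cite{CZZ} is a convex surrogate for the number of features. The bound on the weights keeps the likelihood bounded. We have not tried to optimise $\kappa$.

\begin{proposition}\label{pr:rules}
Suppose that $\mathfrak P$ contains all grids. Then the fits selected by (KL) are $2$-optimal, and the fits selected by (ML) are almost surely $4(\kappa+3)$-optimal.
\end{proposition}

The proof is in Appendix~\ref{se:proofs}. The two constants do not depend on $(P,Q)$. So Theorem~\ref{th:main} and Example~\ref{ex:gauss} yield the following characterisation.

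\begin{corollary}\label{co:iff}
Fix $d$, $\ell$, $m$, a family $\mathfrak P$ that contains all grids, and one of the rules (KL) and (ML). Then the following statements are equivalent:
\begin{itemize}
\item[(i)] For every regular pair with $m$ shifted features, $\Vert Q_{\varphi_n}-Q\Vert\to0$ (almost surely, in the case of (ML)).
\item[(ii)] $m<\lambda(d,\ell)$.
\end{itemize}
\end{corollary}

Below the threshold, \eqref{eq:oracle} shows that (ML) estimates the weights at the rate $((\log n)/n)^{1/(2+m)}$ in measure. Up to the logarithm, this is the rate of a histogram in $m$ variables. The rule needs neither $I$ nor $m$ to achieve it.

\subsection{Leaving one feature uncut}

Remark~4.4 of~\cite{Tasche} observes that, because SJS models are nested, a search may be confined to models that leave out one feature. This was proposed to save computation. Our last result shows that it also removes the inconsistency. The uncut feature need not be known in advance and may vary from cell to cell.

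\begin{theorem}\label{th:loo}
Let $(P,Q)$ be regular with $m\le d-1$. Suppose that each cell of each partition in $\mathfrak P$ has a side of length $1$, and that $\mathfrak P$ contains all grids with this property. Then, for every $\ell\geq2$, the fits selected by (KL), and almost surely those selected by (ML), satisfy $\Vert Q_{\varphi_n}-Q\Vert\to0$ and \eqref{eq:oracle} with $\delta_n=\eps_n^{1/(2+m)}$.
\end{theorem}

The proof is in Appendix~\ref{se:proofs}. For moderate pairs with $\lambda<m\le d-1$, the restricted search fits worse than the unrestricted one by a power of $\eps_n$ (Proposition~\ref{pr:order}), but only the restricted search is consistent.

\section{Conclusions}

Identifiability does not justify selecting an SJS model by goodness of fit, even when the models are charged for their parameters. For partitions into boxes, such selection is reliable exactly when fewer than $\lambda(d,\ell)$ features are shifted. With two classes this covers every proper subset of the features. The failure for sparse shifts is therefore specific to problems with three or more classes.

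Our results assume a known source distribution and piecewise constant weights. We have not determined the thresholds for oblique cells or for splines. For $m\ge\lambda$ we do not claim that every regular pair is missed: Theorem~\ref{th:main} covers all moderate pairs if $m>\lambda$, and gives counterexamples if $m=\lambda$.

\appendix

\section{Notation and standard facts}\label{se:notation}

\textbf{Multi-indices.} For $\nu\in\mathbb N_0^d$ we write $|\nu|=\sum_j\nu_j$, $s^\nu=\prod_js_j^{\nu_j}$ and $\partial^\nu=\prod_j\partial_j^{\nu_j}$. For other vectors, $|\cdot|$ is the Euclidean norm. The members of a lower set with $k$ elements satisfy $|\nu|\le k-1$. Removing a maximal element from a lower set leaves a lower set, and every lower set can be enlarged by one element.

\textbf{Orders in measure.} For measurable functions $Z_n$ on $D$ and numbers $t_n>0$, we write $Z_n=O_p(t_n)$ if $\lim_{T\to\infty}\limsup_n\vol\{|Z_n|>Tt_n\}=0$. We write $Z_n\asymp_pt_n$ if also $1/Z_n=O_p(1/t_n)$. The relation $O_p$ is preserved under multiplication by a fixed function that is finite almost everywhere, such as $1/a$.

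\textbf{Scheff\'e's lemma.} Probability densities that converge in measure to a probability density converge to it in $L^1$.

\section{Proofs}\label{se:proofs}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:regular}}]
(i) The finitely many determinants and inner products in (R1)--(R3) are polynomials in the Taylor coefficients. It suffices to find, for each of them, coefficients at which it does not vanish. Positivity and normalisation may be ignored for this purpose. The case of (R3) is clear. For (R1), let the $p_i$ be the monomials $(x-x_0)^\nu$, $\nu\in\Gamma$, which makes the matrix diagonal and invertible. For (R2), pick a maximal element $\nu^*\ge e_j$ of $\Gamma$, and let the $p_i$ be the monomials with $\nu\in\Gamma\setminus\{\nu^*\}$. Give the weight $x_j-x_{0,j}$ to the monomial with exponent $\nu^*-e_j$, and weight $0$ to the others. Then $q=(x-x_0)^{\nu^*}$, and the matrix is again diagonal and invertible. The last claim holds because the zero set of a non-zero analytic function is a null set.

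(ii) On a cell $C$, the matrix is the product of the Gram matrix $\bigl(\int_Cp_ip_k/(p_1+\dots+p_\ell)\bigr)_{i,k}$ and a positive diagonal matrix. By (R1), the $p_i$ are linearly independent on $C$.

(iii) The weights $w'$ of $Q'$ do not depend on some coordinate $x_j$. On almost every line in direction $e_j$, almost all points are regular and $q=\ip{w'}p$ holds everywhere by continuity. Differentiate along such a line. If $j\in I$, this contradicts (R2) for $\Gamma=\{0,e_j,\dots,\ell e_j\}$. So $j\notin I$, and $w-w'$ is constant on the line. Since $\ip{w-w'}p=0$ there, (R1) for $\Gamma=\{0,e_j,\dots,(\ell-1)e_j\}$ gives $w'=w$.
\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{le:key}}]
Fix a regular point $x$. The positive constants $c_1,c_2,\dots$ below do not depend on $C$ or $v$. By continuity they can be chosen uniformly on a neighbourhood of $x$, so a countable cover yields a measurable function $a$. Put $u=v-w(x)$. Then
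\begin{equation}\label{eq:split}
f(y)=\ip{w(y)-w(x)}{p(y)}-\ip u{p(y)}.
\end{equation}
Let $s_*=\max_js_j$ and $s_I=\max_{j\in I}s_j$, with $s_I=0$ if $I$ is empty. Define
\[
N(s)=\max_{|\nu|\le\ell}|\partial^\nu f(x)|\,s^\nu.
\]

\emph{Step 1: lower bounds for $N$.} Let $\Gamma$ be a lower set with $\ell+1$ elements. We claim that
\[
\max_{\nu\in\Gamma}|\partial^\nu f(x)|\ge c_1|u|.
\]
If $\Gamma$ contains some $e_j$ with $j\in I$, then (R2) bounds the left-hand side below by a multiple of $1+|v|$, and hence by a multiple of $|u|$. Otherwise no $\nu\in\Gamma$ involves a coordinate in $I$. Then $\partial^\nu f(x)=-\ip u{\partial^\nu p(x)}$ by \eqref{eq:split}, and the claim follows from (R1) for a lower subset of $\Gamma$ with $\ell$ elements.

Next, $\partial_jf(x)=\ip{\partial_jw(x)}{p(x)}-\ip u{\partial_jp(x)}$. By (R3), after decreasing $c_1$, we have $|\partial_jf(x)|\ge c_1$ for all $j\in I$ whenever $|u|\le c_1$. Using Lemma~\ref{le:lambda}~(iii), we conclude that
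\begin{equation}\label{eq:N}
N(s)\ge c_1|u|\,\tau(s)\ge c_1|u|\,s_*^\ell,\qquad\text{and}\qquad N(s)\ge c_1s_I\ \text{ if }|u|\le c_1.
\end{equation}

\emph{Step 2: small boxes.} Let $f_\ell$ be the Taylor polynomial of $f$ at $x$ of degree $\ell$. The substitution $z_j=(y_j-x_j)/s_j$ maps $C$ to a unit cube that contains the origin. Such cubes form a compact family, and all norms on the polynomials of degree at most $\ell$ are equivalent. So the root mean square of $f_\ell$ on $C$ is at least $c_2N(s)$.

For $y\in C$, the remainder $f(y)-f_\ell(y)$ is a sum of terms $\partial^\nu f(\xi)(y-x)^\nu/\nu!$ with $|\nu|=\ell+1$ and $\xi\in C$. The second summand of \eqref{eq:split} contributes $O(|u|s_*^{\ell+1})$. For the first summand there are two cases. If $\nu$ involves a coordinate in $I$, then $s^\nu\le s_Is_*^\ell$. If not, the derivative equals $\ip{w(\xi)-w(x)}{\partial^\nu p(\xi)}$, which is $O(s_I)$. Hence
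\[
\sup_C|f-f_\ell|\le c_3\bigl(s_Is_*^\ell+|u|s_*^{\ell+1}\bigr).
\]
By \eqref{eq:N}, $|u|s_*^{\ell+1}\le s_*N(s)/c_1$. If $|u|\le c_1$, then also $s_Is_*^\ell\le s_*N(s)/c_1$. If $|u|>c_1$, then $s_Is_*^\ell\le s_*^{\ell+1}\le s_*N(s)/c_1^2$. In both cases $\sup_C|f-f_\ell|\le c_4s_*N(s)$. With $t=\min(1,c_2/(2c_4))$, it follows that
\[
r(C,v)\ge c_2N(s)/2\qquad\text{if }s_*\le t.
\]

\emph{Step 3: all boxes.} For an arbitrary box $C\ni x$, Step~2 applies to $C'=x+t(C-x)\subset C$. Therefore
\[
r(C,v)\ge t^{d/2}\,r(C',v)\ge t^{d/2}c_2N(ts)/2\ge t^{d/2+\ell}c_2N(s)/2.
\]
This proves (i). Statements (ii) and (iii) now follow from \eqref{eq:N}.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:order}}]
\emph{Upper bounds.} Let $\delta>0$ be small. Suppose that $v$ is positive, is constant on the cells of a grid, and satisfies $\sup_D|q-\ip vp|=O(\delta)$. Dividing $v$ by $\int\ip vp=1+O(\delta)$ then gives a fit with $\chi^2(q,g)=O(\delta^2)$, because $q$ is bounded away from zero.

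First, cut each axis $j\in I$ into $\lceil1/\delta\rceil$ intervals, leave the other axes uncut, and take for $v$ the value of $w$ at the centre of each cell. This achieves accuracy $O(\delta)$ with at most $2^d\delta^{-m}$ cells. It requires only Assumption~\ref{as:setting}.

Second, let $(P,Q)$ be moderate, with $\alpha$ and $\Gamma$ as in Definition~\ref{de:moderate}. Then $v^\Gamma$ is continuous and bounded on $D$. Let $C$ be any box with centre $x$ and sides $s_j\le\delta^{\alpha_j}$. Expand $q-\ip{v^\Gamma(x)}p$ at $x$ to degree $\ell-1$, with a remainder of order $\ell$. The terms with $\nu\in\Gamma$ vanish by \eqref{eq:local}. All other terms, including those of the remainder, have $\nu\notin\Gamma(\alpha)$ and hence $s^\nu\le\delta$. Thus, uniformly in $C$,
\begin{equation}\label{eq:wrong}
\sup_C\bigl|q-\ip{v^\Gamma(x)}p\bigr|=O(\delta).
\end{equation}
So the grid with $\lceil\delta^{-\alpha_j}\rceil$ intervals on axis $j$ achieves accuracy $O(\delta)$ with at most $2^d\delta^{-\lambda}$ cells. Choosing $\delta^{2+m}=\eps$ in the first construction and $\delta^{2+\lambda}=\eps$ in the second proves the upper bounds.

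\emph{Lower bounds.} For $v\in[0,\infty)^\ell$, the average of $(\sqrt q-\sqrt{\ip vp})^2$ over a box $C$ is at least $c_0\min(r(C,v)^2,1)$. Here $c_0>0$ depends only on positive lower and upper bounds for $q$ and the $p_i$. Indeed, if $\sum_iv_i\ge4\max q/\min_{i,x}p_i(x)$, the integrand is at least $\min q$. Otherwise $\ip vp$ is bounded, and the integrand is at least a multiple of $f^2$.

For a fit $\varphi$, let $V(x)$ be the volume of the cell $C$ containing $x$, and let $r(x)=r(C,v(x))$. Since $\#\Pi=\int_D1/V$, we obtain
\begin{equation}\label{eq:cost}
G_\eps(\varphi)\ \ge\ \int_D\Bigl(c_0\min(r^2,1)+\frac\eps V\Bigr)dx.
\end{equation}
For $m=0$ the lower bound is just $G_\eps\ge\eps$, so let $m\ge1$. Where $|v-w|\le a$, Lemma~\ref{le:key}~(iii) gives $r\ge aV^{1/m}$. Elsewhere, Lemmas~\ref{le:key}~(ii) and~\ref{le:lambda}~(iii) give $r\ge a^2\tau\ge a^2V^{1/\lambda}$. So $\min(r,1)\ge a^2V^{1/\rho}$ almost everywhere. Put $\delta^{2+\rho}=\eps$. By distinguishing the cases $V\ge\delta^\rho$ and $V<\delta^\rho$, we see that the integrand in \eqref{eq:cost} is at least $\min(c_0a^4,1)\,\delta^2$. Integration gives the lower bound. If each cell has a side of length $1$, then $\tau=1$, and the argument works with $m$ in place of $\rho$.
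\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:main}}]
Write $r_n(x)$, $V_n(x)$ and $\tau_n(x)$ for the values of $r$, $V$ and $\tau$ at the cell of $\Pi_n$ that contains $x$. In cases (i) and (ii), Proposition~\ref{pr:order} gives $G_{\eps_n}(\varphi_n)=O(\delta_n^2)$. By \eqref{eq:cost} and Markov's inequality,
\begin{equation}\label{eq:tight}
r_n=O_p(\delta_n),\qquad1/V_n=O_p(\delta_n^{-\rho}).
\end{equation}

(i) Here $\rho=m$. By Lemmas~\ref{le:key}~(ii) and~\ref{le:lambda}~(iii),
\begin{equation}\label{eq:first}
|v_n-w|\le\frac{r_n}{a\,V_n^{1/\lambda}}=O_p\bigl(\delta_n^{1-m/\lambda}\bigr).
\end{equation}
So $v_n\to w$ in measure, and Scheff\'e's lemma gives $\Vert Q_{\varphi_n}-Q\Vert\to0$. Lemma~\ref{le:key}~(iii) now applies outside sets whose volume tends to zero. It shows that $s_{n,j}=O_p(\delta_n)$ for $j\in I$. In the product
\[
V_n\,\delta_n^{-m}=\prod_{j\in I}\frac{s_{n,j}}{\delta_n}\ \prod_{j\notin I}s_{n,j}
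\]
every factor is $O_p(1)$. By \eqref{eq:tight}, so is the reciprocal of the product. Hence every factor is $\asymp_p1$. Finally, there is some $j\notin I$ because $m<d$, and $\tau_n\ge s_{n,j}^\ell$. A second application of Lemma~\ref{le:key}~(ii) yields $|v_n-w|=O_p(\delta_n)$.

(ii) Here $\rho=\lambda$. On the set $E_n=\{|v_n-w|\le a\}$, Lemma~\ref{le:key}~(iii) gives $1\le(r_n/a)^m/V_n$. By \eqref{eq:tight}, the right-hand side is $O_p(\delta_n^{m-\lambda})$ and so tends to zero in measure. Therefore $\vol E_n\to0$, and \eqref{eq:tv} shows that
\[
\liminf_n\Vert Q_{\varphi_n}-Q\Vert\ge\frac12\min_{i,x}p_i(x)\int_Da>0.
\]

Now let $\ell\le d+1$. Outside $E_n$ we have $V_n^{1/\lambda}\le\tau_n\le r_n/a^2$. Together with \eqref{eq:tight}, this gives $\tau_n\asymp_p\delta_n$ and $V_n\asymp_p\delta_n^\lambda$. The following statements hold outside sets whose volume tends to zero. By Lemma~\ref{le:lambda}~(iii), the vector with components $\alpha_j=\log s_{n,j}/\log\tau_n$ is admissible, and
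\[
\sum_j\alpha_j-\lambda=\frac{\log(V_n/\tau_n^\lambda)}{\log\tau_n}=O_p\bigl(1/|\log\delta_n|\bigr).
\]
Since $\lambda=d-(\ell-1)/2$, each of the non-negative terms on the right of \eqref{eq:gap} obeys the same bound. A term with $k_j\ge2$ would be at least $1/3$, and the last term is a multiple of $1/2$. So $k_j=1$ on a set $J=J_n(x)$ of exactly $\ell-1$ features, and $\alpha_j=1/2+O_p(1/|\log\delta_n|)$ for $j\in J$. It follows that $\min_{j\in J}s_{n,j}\asymp_p\delta_n^{1/2}$.

Let $f$ be the residual for the constant vector $v_n(x)$. By Lemma~\ref{le:key}~(i), $f(x)$ and $\partial_jf(x)$, $j\in J$, are $O_p(\delta_n^{1/2})$. These numbers are the components of the product of the matrix in (R1) with $v^J(x)-v_n(x)$. There are finitely many sets $J$, and the matrices are invertible almost everywhere. The claim follows.

(iii) Since $0<\lambda<d$, we have $1\le m\le d-1$. Take a regular moderate pair with $d\notin I$ from Example~\ref{ex:gauss}. We restrict it to a thin slab, which makes wrong fits cheaper but not correct ones.

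Choose $a_0>0$ such that $E=\{a\ge a_0\}$ has volume at least $1/2$. For a positive integer $T$, cut $D$ along the last axis into $T$ congruent slabs. The set $E$ fills at least half of one of them. Let $\psi(x)=(x_1,\dots,x_{d-1},(k+x_d)/T)$ map $D$ onto this slab. Then $E'=\psi^{-1}(E)$ has volume at least $1/2$, and $w\circ\psi=w$. Define a new pair $(P',Q')$ by
\[
p'=\frac{p\circ\psi}{Z_1},\qquad w'=\frac{Z_1}{Z_2}\,w,\qquad q'=\frac{q\circ\psi}{Z_2},
\]
where $Z_1$ and $Z_2$ are normalising constants. This pair is regular. The numbers $Z_1,Z_2$ and the functions $p_i',q'$ lie between positive bounds that do not depend on $T$. The constants $c$, $a_1$ and $b$ below do not depend on $T$ either. For $v\in\mathbb R^\ell$ we have
\begin{equation}\label{eq:slab}
q'-\ip v{p'}=\frac1{Z_2}\Bigl(q-\Bigl\langle\frac{Z_2}{Z_1}v,\,p\Bigr\rangle\Bigr)\circ\psi.
\end{equation}

With $\alpha$ as in Definition~\ref{de:moderate}, consider the grid with $\lceil\delta^{-\alpha_j}\rceil$ intervals on each axis $j<d$ and $\lceil\delta^{-\alpha_d}/T\rceil$ intervals on the last axis. For small $\delta$ it has at most $2^d\delta^{-m}/T$ cells. Their images under $\psi$ have sides at most $\delta^{\alpha_j}$. By \eqref{eq:wrong} and \eqref{eq:slab}, the grid carries a fit with $\chi^2=O(\delta^2)$, uniformly in $T$. Choosing $\delta^{2+m}=\eps/T$, we find that the benchmark $B'$ of the new pair satisfies
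\begin{equation}\label{eq:cheap}
B'(\eps)\le c\,(\eps/T)^{2/(2+m)}\qquad\text{for all sufficiently small }\eps.
\end{equation}

On the other hand, apply Lemma~\ref{le:key}~(iii) to the original pair, at the point $\psi(x)$ and on the image of the cell of $x$. By \eqref{eq:slab}, there is $a_1\in(0,1]$ with the following property: for every fit to the new pair and every $x\in E'$ with $|v(x)-w'(x)|\le a_1$, we have $r(x)\ge a_1\max_{j\in I}s_j\ge a_1V(x)^{1/m}$. As in the proof of Proposition~\ref{pr:order}, the integrand in \eqref{eq:cost} is at least $b\,\eps^{2/(2+m)}$ at such points, for some $b>0$. By \eqref{eq:cheap}, every $M$-optimal sequence therefore satisfies, for large $n$,
\[
\vol\{x\in E':|v_n(x)-w'(x)|\le a_1\}\ \le\ \frac{Mc}b\,T^{-2/(2+m)}.
\]
Fix $T$ so large that the right-hand side is at most $1/4$. Then $|v_n-w'|>a_1$ on a set of volume at least $1/4$, and \eqref{eq:tv} completes the proof.
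\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{pr:rules}}]
For (KL), we have $G_{\eps_n}(\varphi_n)\le B(\eps_n)+\eps_n\le2B(\eps_n)$.

For (ML), let $n$ be large and write $\eps=\eps_n$. Put $\Lambda(g)=\frac1n\sum_t\log\bigl(g(X^{(t)})/q(X^{(t)})\bigr)$. Consider any fit with $K$ cells and weights at most $n$. Enlarge each cell $C$ to the smallest closed box $C^+$ with corners in $n^{-3}\mathbb Z^d$. Round its weights up to a vector $v_C^+$ in $n^{-3}\mathbb Z^\ell$. The function $\bar g=\sum_C\mathbf 1_{C^+}\ip{v_C^+}p$ satisfies $\bar g\ge g$ and
\[
\Delta:=\int(\bar g-g)\le\bigl(2dKn^{-2}+n^{-3}\bigr)\max_x\sum_ip_i(x)\le K/n.
\]
For given $K$, at most $n^{(8d+5\ell)K}$ functions $\bar g$ arise in this way. Put $\gamma=8d+5\ell+2$. Apply Markov's inequality to $\prod_t(\bar g/q)^{1/2}(X^{(t)})$ and take a union bound. With probability at least $1-\sum_{K\ge1}n^{-2K}\ge1-2n^{-2}$, all $K$ and $\bar g$ satisfy
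\[
\Lambda(\bar g)\le2\gamma K\eps+2\log\int\sqrt{\bar gq}.
\]
Since $(\sqrt{\bar g}-\sqrt g)^2\le\bar g-g$, we have $H^2(q,g)\le2H^2(q,\bar g)+2\Delta$. Hence
\[
\int\sqrt{\bar gq}=1+\frac\Delta2-\frac{H^2(q,\bar g)}2\le1+\Delta-\frac{H^2(q,g)}4.
\]
As $\kappa\ge2\gamma+3$ and $1/n\le\eps$, on the above event all the fits under consideration satisfy
\begin{equation}\label{eq:upper}
\Lambda(g)-\kappa\eps K\le-\eps K-H^2(q,g)/2\le-G_\eps(\varphi)/2.
\end{equation}

Now choose a non-random fit on a grid, with $K^*$ cells and density $g^*$, such that $\chi^2(q,g^*)+\eps K^*\le2B(\eps)$. The first construction in the proof of Proposition~\ref{pr:order} shows that $B(\eps)\to0$, so $K^*=o(n)$. The cells have volume $1/K^*$ and $\int g^*=1$. So the weights are $O(K^*)$, and this fit competes in (ML) for large $n$. The expectation of $q/g^*$ under $q$ is $1+\chi^2(q,g^*)$. By Markov's inequality, $\Lambda(g^*)\ge-\chi^2(q,g^*)-2\eps$ with probability at least $1-n^{-2}$. Comparing $\varphi_n$ with this fit and using \eqref{eq:upper}, we obtain
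\begin{equation}\label{eq:compare}
G_\eps(\varphi_n)/2\le\chi^2(q,g^*)+(\kappa K^*+3)\,\eps\le(\kappa+3)\bigl(\chi^2(q,g^*)+\eps K^*\bigr)
\end{equation}
with probability at least $1-3n^{-2}$. The Borel--Cantelli lemma completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{th:loo}}]
Take the first fit constructed in the proof of Proposition~\ref{pr:order}, with $\delta=\delta_n$. Its grid belongs to $\mathfrak P$ because $m\le d-1$, and its weights are bounded. Compare $\varphi_n$ with this fit, directly for (KL) and as in \eqref{eq:compare} for (ML). This gives $G_{\eps_n}(\varphi_n)=O(\delta_n^2)$, almost surely in the second case. So \eqref{eq:tight} holds with $m$ in place of $\rho$. Every cell has $\tau=1$, whence $|v_n-w|=O_p(\delta_n)$ by Lemma~\ref{le:key}~(ii). This bound replaces \eqref{eq:first}, and the rest of the proof of Theorem~\ref{th:main}~(i) applies unchanged.
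\end{proof}

\end{document}
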